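# On the optimal rate of surrogate models for almost every sufficiently smooth hierarchical computer experiment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a deterministic computer experiment $m:[0,1]^d\to\mathbb R$ composed of unknown $p$-smooth functions of at most $d^*$ variables each. We construct a surrogate from $n$ runs, carried out in $1+\lceil 2\log_2 d\rceil$ batches, without knowledge of $p$, $d^*$ or the architecture of the composition. For every architecture, every $p$ above a threshold depending on the architecture (in particular on $d$), and almost every choice of the components in the sense of prevalence, its $L_2$ error is at most $n^{-p/d^*+o(1)}$. The same rate follows for the quantiles of the output at almost all levels. For generalized hierarchical interaction models with uniform input the $L_2$ exponent is optimal. If they have level at least two, at least $d$ summands per sum and $d\ge 3d^*$, no non-sequential design attains it. The results also give the optimal exponent for the corresponding deep Gaussian processes with sufficiently smooth Matérn components. Only runs of the experiment are counted, not computing time.

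*AMS classification:* Primary 62G05; secondary 62L05, 41A46, 12H05.

*Key words and phrases:* Computer experiments, curse of dimensionality, deep Gaussian processes, Kolmogorov widths, quantile estimates, rate of convergence, sequential design, surrogate models.

## 1 Introduction

Let $X$ be a random input with known distribution $\mathbf P_X$ on $\Omega=[0,1]^d$, and let $m(X)$ be the output of an expensive simulation. To study this output one runs the simulation at $n$ points and replaces $m$ by a surrogate $m_n$. Two features distinguish this problem from ordinary regression: the observations are exact, and each point may be chosen after the earlier results have been seen.

For a general $p$-smooth function, exact observations lead to the rate $n^{-p/d}$, and a sequential choice of the points does not improve it (cf. Kohler and Krzyżak (2013) and Kohler (2014)). Simulations of complex systems, however, often consist of modules with few inputs. Kohler and Krzyżak (2017) described this by generalized hierarchical interaction models of order $d^*$. At level $0$ these are the functions $f(a_1^Tx,\dots,a_{d^*}^Tx)$, and at level $l+1$ they are the sums

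$$\sum_{k=1}^K G_k\big(F_{1,k}(x),\dots,F_{d^*,k}(x)\big)\tag{1}$$

with all $F_{j,k}$ of level $l$. With noisy data such models can be estimated in $L_2$ as fast as functions of $d^*$ variables, up to logarithmic factors (cf. Bauer and Kohler (2019) and Schmidt-Hieber (2020)). The corresponding rate for exact data would be

$$n^{-p/d^*}.\tag{2}$$

Bauer, Heimrich, Kohler and Krzyżak (2016) studied these models with exact data at independent random points. For $p\le1$ they obtained, up to logarithmic factors, the rate $n^{-p/(p+d^*)}$ for a neural network surrogate outside a set of small probability, and for its quantiles. They noted that this does not beat the rate $n^{-1/2}$ of order statistics, and conjectured that more smoothness leads to faster rates. In the present paper we ask whether the full rate (2) can be achieved.

Recovery from exact values has been studied for particular structures, such as ridge and multi-index functions (cf. Cohen et al. (2012) and Fornasier, Schnass and Vybíral (2012)). These methods first identify the inner parameters under suitable conditions. In the worst case, compositions can hide narrow peaks between the design points (cf. Mayer, Ullrich and Vybíral (2015) and Grohs and Voigtlaender (2024)). For the same reason (2) cannot hold uniformly in general, see Remark 3. Deep Gaussian processes with sequential designs are used as surrogates in practice (cf. Sauer, Gramacy and Higdon (2023)). The noise-free rates of Osborne and Teckentrup (2023) for such processes concern Sobolev targets and involve the dimension $d$.

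We show that for large $p$ the models for which the exponent in (2) fails are exceptional. This holds for arbitrary compositions in the following sense.

**Definition 1. a)** An **architecture** $\mathcal A$ **of order** $d^*\in\{1,\dots,d\}$ consists of numbers $d_1,\dots,d_L\in\{0,\dots,d^*\}$ and polynomial maps with rational coefficients
$$H_v:\mathbb R^{d+v-1}\to\mathbb R^{d_v}\quad(v=1,\dots,L),\qquad H:\mathbb R^{d+L}\to\mathbb R .$$
For a tuple $g$ of **components** $g_v:\mathbb R^{d_v}\to\mathbb R$ we set recursively
$$h_v(x)=H_v(x,y_1(x),\dots,y_{v-1}(x)),\qquad y_v(x)=g_v(h_v(x)),$$
and call $m_g(x)=H(x,y_1(x),\dots,y_L(x))$, $x\in\Omega$, a **model**. A component with $d_v=0$ is a real parameter.

**b)** Let $p=j+\sigma$ with $j\in\mathbb N_0$ and $0<\sigma\le1$. Let $\|f\|_{(p),A}$ be the maximum of the supremum norms on $A$ of the derivatives of $f$ of order at most $j$ and of the $\sigma$-Hölder constants on $A$ of those of order $j$. We call $g$ **$p$-smooth** if these norms of its components are finite on every cube. We set
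$$\mathcal F(\mathcal A,p,R)=\{m_g:\ \|g_v\|_{(p),\mathbb R^{d_v}}\le R\text{ for all }v\}.$$

The models (1) of level $l$ with $K$ summands in each sum correspond to an architecture $\mathcal A_{K,l}$ of order $d^*$, in which the entries of the vectors $a_j$ are parameters. Definition 1 also allows intermediate results to be reused and components to be redundant.

**Definition 2.** Let $\mathcal P_k$ be the finite-dimensional space of tuples of components which are polynomials of degree at most $k$. A property holds for **almost every $p$-smooth model** with architecture $\mathcal A$ if there is a $k$ such that, for every $p$-smooth $g^0$, the model $m_{g^0+\xi}$ has the property for Lebesgue-almost all $\xi\in\mathcal P_k$.

This is prevalence with a finite-dimensional probe in the sense of Hunt, Sauer and Yorke (1992). Every model acquires the property after an arbitrarily small random polynomial perturbation of its components.

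We construct one procedure which, for every architecture $\mathcal A$, every $p>p_0(\mathcal A)$ and almost every $p$-smooth model, achieves
$$\|m_n-m\|_{L_2(\mathbf P_X)}\le n^{-p/d^*+o(1)}.$$
The threshold $p_0(\mathcal A)$ is at least $9d$, and we give no explicit upper bound for it. In particular, the range $p\le 1$ of Bauer et al. (2016) is not covered, and we make no claim about their neural network estimate.

The proof does not identify the components. It starts from the fact, going back to Hilbert and to Ostrowski (1920), that smooth compositions satisfy algebraic partial differential equations. Filom, Kording and Farhoodi (2021) study these equations for general networks. The difference of two nearby models solves the linearized equations up to a quadratic error. We show that, for every architecture, the linearized equations imply a triangular system of transport equations along the level sets of the $h_v$. For almost every model this system can be integrated, with polynomial bounds, from a set of dimension at most $d^*$. Hence the models close to $m$ lie very close to a linear space of small dimension, and each batch of runs multiplies the exponent of the error by a fixed factor until $p/d^*$ is reached.

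We use the following notation. Lebesgue measure is denoted by $\lambda$, the Euclidean norm by $\|\cdot\|$, and the $j$-th unit multi-index by $1_j$. We write $\|f\|_{C^k(A)}$ for the largest supremum norm on $A$ of a derivative of $f$ of order at most $k$. Norms of functions refer to $\Omega$ if no set is given. For $S\subseteq C(\Omega)$ and a linear space $V\subseteq C(\Omega)$ let
$$\operatorname{dist}(S,V)=\sup_{f\in S}\inf_{\varphi\in V}\|f-\varphi\|_\infty,\qquad w_N(S)=\inf_{\dim V\le N}\operatorname{dist}(S,V),$$
with the value $0$ if $S$ is empty. Thus $w_N$ is the Kolmogorov width. The statement $a_n\le n^{-u+o(1)}$ means that, for each $\varepsilon>0$, $a_n\le n^{-u+\varepsilon}$ for all large $n$.

Section 2 contains the estimate and its rate of convergence. Section 3 treats deep Gaussian processes and lower bounds. The proofs are given in Section 4.

## 2 A sequential surrogate estimate

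### 2.1 Definition of the estimate

We use the following consequence of Theorem 13 in Krieg, Pozharska, Ullrich and Ullrich (2025). For every space $V\subseteq C(\Omega)$ of dimension $N$ there is a set $Z(V)\subseteq\Omega$ of at most $4N$ points such that all $\varphi\in V$ satisfy

$$\|\varphi\|_{L_2(\mathbf P_X)}\le 83\max_{z\in Z(V)}|\varphi(z)|,\qquad \|\varphi\|_\infty\le 83\sqrt N\max_{z\in Z(V)}|\varphi(z)|.\tag{3}$$

Enumerate as $(\mathcal A_i,p_i)$, $i\in\mathbb N$, all pairs of an architecture with $d$ inputs and a rational number $p_i\ge1$. For $n\ge 2$ set
$$J=1+\lceil2\log_2d\rceil,\qquad R_n=\lceil\log n\rceil,\qquad N_n=\Big\lfloor \frac{n}{4JR_n}\Big\rfloor .$$
Batch $j=1,\dots,J$ consists of three steps.

1. For $i=1,\dots,R_n$ let $S_{i,j}$ be the set of all $f\in\mathcal F(\mathcal A_i,p_i,R_n)$ which agree with $m$ at the points of the previous batches.
2. Choose spaces $V_{i,j}$ of dimension at most $N_n$ with $\operatorname{dist}(S_{i,j},V_{i,j})<w_{N_n}(S_{i,j})+2^{-n}$. Let $V_j=V_{1,j}+\dots+V_{R_n,j}$.
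3. Evaluate $m$ on $Z(V_j)$.

This requires at most $n$ runs. As in Bauer et al. (2016), the surrogate is then fitted by minimizing the maximal deviation on the data:

$$m_n=\arg\min_{\varphi\in V_J}\ \max_{z\in Z(V_J)}|\varphi(z)-m(z)|.\tag{4}$$

To make the choices definite, we take in step 2 the first admissible space in a fixed list of all spaces spanned by finitely many polynomials with rational coefficients. In (4) we take the minimizer of smallest $L_2(\lambda)$ norm. The classes $\mathcal F(\mathcal A,p,R)$ are compact in $C(\Omega)$, so $\operatorname{dist}(S_{i,j},V)$ is upper semicontinuous in the values observed at given points. Hence the procedure is measurable.

### 2.2 Rate of convergence

Our first theorem states that the class of models is nearly flat around almost every one of its members.

**Theorem 1.** *Let $\mathcal A$ be an architecture of order $d^*$. There is a number $p_0(\mathcal A)\ge 9d$ such that for every $p>p_0(\mathcal A)$ almost every $p$-smooth model $m$ with architecture $\mathcal A$ satisfies, for all $a>0$,*
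$$w_{N_n}\Big(\big\{f\in\mathcal F(\mathcal A,p,R_n):\|f-m\|_\infty\le n^{-a}\big\}\Big)\le n^{-\min\{3a/2,\ p/d^*\}+o(1)}.$$
*The number $k$ in Definition 2 can be chosen to depend on $\mathcal A$ only.*

It implies our main result.

**Theorem 2.** *Let $\mathbf P_X$ be any distribution on $\Omega$ and define $m_n$ by (4). Let $\mathcal A$ be any architecture of order $d^*$ and let $p>p_0(\mathcal A)$. Then almost every $p$-smooth model $m$ with architecture $\mathcal A$ satisfies*

$$\|m_n-m\|_{L_2(\mathbf P_X)}\le n^{-\frac p{d^*}+o(1)}\quad\text{and}\quad\|m_n-m\|_\infty\le n^{-\frac p{d^*}+\frac12+o(1)}.\tag{5}$$

**Remark 1.** The terms $o(1)$ depend on $m$. We do not claim that step 2 can be carried out efficiently. We do not know whether the restriction on $p$ or the summand $1/2$ in (5) can be removed.

### 2.3 Quantile estimation

For $\alpha\in(0,1)$ let $q_{f,\alpha}=\inf\{y:\mathbf P\{f(X)\le y\}\ge\alpha\}$. We estimate $q_{m,\alpha}$ by $\hat q_{n,\alpha}=q_{m_{n'},\alpha}$, where $n'$ is the largest power of two not exceeding $n$. This needs no further runs, and we need no assumption on the distribution of $m(X)$.

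**Corollary 1.** *Under the assumptions of Theorem 2, almost every $p$-smooth model $m$ satisfies*
$$\sup_{0<\alpha<1}|\hat q_{n,\alpha}-q_{m,\alpha}|\le n^{-\frac p{d^*}+\frac12+o(1)}$$
*and, for Lebesgue-almost all $\alpha$,*
$$|\hat q_{n,\alpha}-q_{m,\alpha}|\le n^{-\frac p{d^*}+o(1)}.$$

**Proof.** The first bound follows from $|q_{f,\alpha}-q_{m,\alpha}|\le\|f-m\|_\infty$. The monotone coupling of two distributions minimizes the mean squared distance, so
$$\int_0^1|q_{f,\alpha}-q_{m,\alpha}|^2\,d\alpha\le\|f-m\|^2_{L_2(\mathbf P_X)}.$$
By (5), for every rational $u<p/d^*$ the series $\sum_j2^{2ju}|\hat q_{2^j,\alpha}-q_{m,\alpha}|^2$ is integrable in $\alpha$. Hence it is finite for almost all $\alpha$. □

## 3 Deep Gaussian processes and lower bounds

A **deep Matérn process** of smoothness $\nu$ with architecture $\mathcal A$ is the random model $m_g$ whose components are independent, centered, stationary Gaussian fields with spectral densities proportional to $(1+\|\cdot\|^2)^{-\nu-d_v/2}$. Parameters are standard normal.

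A **procedure** is a measurable rule which evaluates $m$ at no more than $n$ successively chosen points of $\Omega$ and returns an estimate $\tilde m_n$. It may use random numbers independent of $m$. It is **non-sequential** if the points do not depend on the observed values, as for an independent random design.

**Theorem 3.** *Let $m$ be a deep Matérn process of smoothness $\nu>2$ with an architecture $\mathcal A$ of order $d^*$.*

**a)** *If $\nu>p_0(\mathcal A)$, then almost surely (5) holds with $\nu$ in place of $p$.*

**b)** *If $\mathcal A=\mathcal A_{K,l}$, then for every $\varepsilon>0$ there is a $c>0$ such that for all $n$ and all procedures*
$$\mathbf P\big\{\|\tilde m_n-m\|_{L_2(\lambda)}\ge c\,n^{-\nu/d^*}\big\}\ge1-\varepsilon .$$

**c)** *If $\mathcal A=\mathcal A_{K,l}$ with $K\ge d$ and $l\ge2$, then there is a $c>0$ such that for all $n$ and all non-sequential procedures*
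$$\mathbf P\big\{\|\tilde m_n-m\|_{L_2(\lambda)}\ge c\,n^{-\frac12-\frac{2\nu}d}\big\}\ge c .$$

**Remark 2.** Let $\mathcal A=\mathcal A_{K,l}$, $\mathbf P_X=\lambda$ and $p>p_0(\mathcal A)$. If some sequence of procedures without randomization has $L_2$ error at most $n^{-u+o(1)}$ for almost every $p$-smooth model, then by Lemma 5 below the same holds almost surely for every $\nu>p$. Part b) gives $u\le p/d^*$, so the $L_2$ exponent in Theorem 2 is optimal. In the setting of c), non-sequential procedures must have $u\le 1/2+2p/d$. This is smaller than $p/d^*$ if $d\ge3d^*$. Thus sequential design improves the exponent, in contrast to the situation in Kohler (2014).

**Remark 3.** Theorem 2 has no uniform version in general. Let $K\ge d$ and $l\ge2$, and let $\psi$ be smooth, supported in $[-1,1]$, with $\psi(0)=1$. The functions $r^p\psi(\|x-z\|^2/r)$ with $z\in\Omega$ and $0<r\le1$ belong to $\mathcal F(\mathcal A_{K,l},p,R)$ for a fixed $R$. For $r=cn^{-2/d}$ with small $c$, there are $n+1$ of them with disjoint supports inside $\Omega$. A deterministic procedure fails to distinguish at least one of them from $0$. So its maximal $L_2(\lambda)$ error over the class is at least of order $n^{-1/2-2p/d}$.

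## 4 Proofs

Throughout, $C$ and $c$ denote positive constants which may change from line to line.

### 4.1 Proof of Theorem 1

Fix $\mathcal A$. We first describe the derivatives of a model algebraically.

**Formal derivatives.** Let $\mathcal R$ be the ring of real polynomials in $x^{(1)},\dots,x^{(d)}$ and further variables $t_{v,\beta}$, where $1\le v\le L$ and $\beta\in\mathbb N_0^{d_v}$. Let $\mathbb K$ be its field of fractions. We regard $H$ and the coordinates $H_{v,j}$ of $H_v$ as elements of $\mathcal R$ by writing $t_{v,0}$ for $y_v$. For $\Phi\in\mathcal R$ let $\Phi[g](x)$ be its value at $t_{v,\beta}=(\partial^\beta g_v)(h_v(x))$. At a given $x$, any values of finitely many $t_{v,\beta}$ can be realized by choosing polynomials $g_1,g_2,\dots$ successively.

Define derivations $D_1,\dots,D_d$ of $\mathcal R$, and hence of $\mathbb K$, recursively in $v$ by
$$D_ix^{(j)}=\mathbf 1_{\{i=j\}},\qquad D_it_{v,\beta}=\sum_{j=1}^{d_v}(D_iH_{v,j})\,t_{v,\beta+1_j}.$$
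The chain rule gives $(D_i\Phi)[g]=\partial_i(\Phi[g])$. In particular the $D_i$ commute, and $M_\gamma=D^\gamma H$ satisfies $M_\gamma[g]=\partial^\gamma m_g$ for $\gamma\in\mathbb N_0^d$.

**Linearization.** Let $W_v$ be the $\mathbb K$-vector space with basis $(e_{v,\beta})_\beta$, and let $W=W_1\oplus\dots\oplus W_L$. We let $D_i$ act on $W$ by the product rule and
$$D_ie_{v,\beta}=\sum_j(D_iH_{v,j})\,e_{v,\beta+1_j}.$$
Each $W_v$ is invariant under $D_i$. Define $\ell:\mathcal R\to W$ recursively by
$$\ell\Phi=\sum_{v,\beta}\frac{\partial\Phi}{\partial t_{v,\beta}}\,\ell t_{v,\beta},\qquad \ell t_{v,\beta}=e_{v,\beta}+\sum_jt_{v,\beta+1_j}\,\ell H_{v,j}.$$

For tuples of polynomials $g$ and $\dot g$, substitute $(\partial^\beta\dot g_v)(h_v(x))$ for $e_{v,\beta}$. Then $\ell\Phi$ becomes the derivative of $\Phi[g+s\dot g](x)$ at $s=0$, and $D_i$ becomes $\partial_i$. These two derivatives commute and the substituted values are arbitrary, so $\ell D_i=D_i\ell$.

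The vectors $\ell t_{v,\beta}$ are linearly independent, because $\ell t_{v,\beta}-e_{v,\beta}\in W_1\oplus\dots\oplus W_{v-1}$. Hence the linear relations among vectors $\ell\Phi$ are those among the gradients of the $\Phi$ with respect to $t$.

**Operators.** An *operator* is a finite sum $E=\sum_\gamma c_\gamma\partial^\gamma$ with $c_\gamma\in\mathbb K$. Set
$$D_iE=\sum_\gamma\big((D_ic_\gamma)\partial^\gamma+c_\gamma\partial^{\gamma+1_i}\big),\qquad \omega(E)=\sum_\gamma c_\gamma\,\ell M_\gamma\in W.$$
The map $\omega$ is $\mathbb K$-linear and commutes with each $D_i$.

Let $\Psi$ be a real polynomial in $x$ and finitely many variables $z_\gamma$ such that $\Psi(x,M)=0$, where $M=(M_\gamma)_\gamma$. Then
$$P_\Psi=\sum_\gamma\frac{\partial\Psi}{\partial z_\gamma}(x,M)\,\partial^\gamma$$
is called a *constraint operator*. It is the linearization of a differential equation satisfied by all sufficiently smooth models.

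**Lemma 1.** *The kernel of $\omega$ is the $\mathbb K$-linear span of the constraint operators.*

**Proof.** Applying $\ell$ to $\Psi(x,M)=0$ gives $\omega(P_\Psi)=0$.

Conversely, let $E=\sum_{\gamma\in I}c_\gamma\partial^\gamma$ with $I$ finite and $\omega(E)=0$. Choose a maximal set $I_0\subseteq I$ such that $(M_\gamma)_{\gamma\in I_0}$ is algebraically independent over $\mathbb R(x)$. By the Jacobian criterion, algebraically independent polynomials over a field of characteristic zero have linearly independent gradients. So the $\ell M_\gamma$, $\gamma\in I_0$, are linearly independent over $\mathbb K$.

For $\gamma\in I\setminus I_0$ there is a nonzero polynomial $\Psi_\gamma$ in $x$, $(z_{\gamma'})_{\gamma'\in I_0}$ and $z_\gamma$ with $\Psi_\gamma(x,M)=0$. Take one of minimal degree in $z_\gamma$. This degree is positive, and minimality gives $(\partial\Psi_\gamma/\partial z_\gamma)(x,M)\neq0$. Subtracting multiples of the $P_{\Psi_\gamma}$ from $E$ removes all terms with $\gamma\notin I_0$. The remaining operator lies in the kernel of $\omega$, so it is zero. □

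**Vector fields along level sets.** Consider the kernel of the matrix $(D_iH_{v,j})_{j,i}\in\mathbb K^{d_v\times d}$, and let the columns of $B$ form a basis of it. A sum of squares in $\mathbb K$ vanishes only if all its terms do, so $B^TB$ is invertible. Put $\Pi_v=B(B^TB)^{-1}B^T$, and $\Pi_v=0$ if the kernel is trivial. This matrix is symmetric and idempotent, and its trace is an integer not less than $d-d^*$. The derivations
$$Y_{v,j}=\sum_{i=1}^d(\Pi_v)_{j,i}D_i\qquad(j=1,\dots,d)$$
satisfy

$$Y_{v,j}\,e_{v,\beta}=0\quad\text{for all }\beta.\tag{6}$$

**Lemma 2.** *There are operators $E_1,\dots,E_r$, indices $v(1),\dots,v(r)$ and constraint operators $P_1,\dots,P_{r'}$ such that*

$$Y_{v(i),j}E_i\in\operatorname{span}_{\mathbb K}\{E_1,\dots,E_{i-1},P_1,\dots,P_{r'}\}\quad\text{for all }i,j,\tag{7}$$

$$\mathrm{id}\in\operatorname{span}_{\mathbb K}\{E_1,\dots,E_r,P_1,\dots,P_{r'}\}.\tag{8}$$

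**Proof.** Let $\mathcal M$ be the range of $\omega$ and let $\mathcal M_v=\mathcal M\cap(W_1\oplus\dots\oplus W_v)$. These spaces are invariant under all $D_i$. Call $\mu_1,\dots,\mu_r$ a *chain* if for each $i$ there is a $v(i)$ such that $Y_{v(i),j}\mu_i$ lies in the span of $\mu_1,\dots,\mu_{i-1}$ for all $j$. We show by induction on $v$ that every finite set $S\subseteq\mathcal M_v$ lies in the span of a chain in $\mathcal M_v$. This is trivial for $\mathcal M_0=\{0\}$.

Let $v\ge1$ and let $\pi:W\to W_v$ be the projection, which commutes with the $D_i$. Choose finitely many $e_{v,\beta}$ whose span $W'$ contains $\pi S$, and put $U=W'\cap\pi\mathcal M_v$. By (6), $Y_{v,j}$ acts on $W'$ by differentiating coordinates. Hence $U$ is invariant under $Y_{v,j}$.

We now use a standard normalization argument of differential algebra. Let $\zeta_1,\dots,\zeta_s$ be the basis of $U$ in reduced row echelon form. The pivot coordinates of each $\zeta_i$ are $0$ or $1$. So all pivot coordinates of $Y_{v,j}\zeta_i\in U$ vanish, which forces $Y_{v,j}\zeta_i=0$.

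Choose $\mu_i'\in\mathcal M_v$ with $\pi\mu_i'=\zeta_i$. Then $Y_{v,j}\mu_i'\in\mathcal M_{v-1}$. Moreover, each element of $S$ is a linear combination of the $\mu_i'$ plus a remainder in $\mathcal M_{v-1}$. By the induction hypothesis, the finitely many remainders and vectors $Y_{v,j}\mu_i'$ lie in the span of a chain in $\mathcal M_{v-1}$. Appending $\mu_1',\dots,\mu_s'$ to this chain completes the induction.

Apply the result to $S=\{\omega(\mathrm{id})\}\subseteq\mathcal M_L$ and choose $E_i$ with $\omega(E_i)=\mu_i$. The finitely many relations of the chain hold for the $E_i$ modulo the kernel of $\omega$. Lemma 1 yields (7) and (8). □

**Constants of the architecture.** We call *coefficients* the following finitely many elements of $\mathbb K$: the entries of the $\Pi_v$, the coefficients of the $E_i$, and the scalars in fixed representations (7) and (8). Choose a common denominator $Q\in\mathcal R\setminus\{0\}$ for them which is divisible by $\prod_ix^{(i)}(1-x^{(i)})$. Choose $k$ larger than the order of every multi-index occurring in $Q$, in the corresponding numerators, in the $E_i$, in the $P_i$, and in the polynomials $\Psi$ defining the $P_i$. Set

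$$c_0=(d+1)\deg Q,\qquad c_1=(r+1)(c_0+2),$$
$$p_0(\mathcal A)=\max\{9d,\ 4k+6(c_1+d^*+1)\}.\tag{9}$$

Let the components of $g$ be $k+1$ times continuously differentiable, and put $q=Q[g]$. The set $\Omega_g=\{x\in\Omega:q(x)\ne0\}$ is an open subset of $(0,1)^d$. On it, (7) and (8) become identities between ordinary linear differential operators, and $\Pi_v[g](x)$ is an orthogonal projection of rank at least $d-d^*$.

Define the seminorm
$$\Delta(\varphi)=\max_{i\le r'}\|P_i[g]\varphi\|_\infty .$$
Let $f$ be a model with architecture $\mathcal A$ and $k$ times continuously differentiable components. Each $\Psi$ vanishes both at $(x,(\partial^\gamma f(x))_\gamma)$ and at $(x,(\partial^\gamma m_g(x))_\gamma)$. Taylor expansion of $\Psi$ at the second point gives

$$\Delta(f-m_g)\le C\,\|f-m_g\|_{C^k}^2\qquad\text{if }\|f-m_g\|_{C^k}\le1,\tag{10}$$

where $C$ does not depend on $f$.

To integrate (7) we have to stay away from the zeros of $q$. We do so by moving uphill for
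$$\Lambda(x)=\log|q(x)|+b^Tx\qquad(x\in\Omega_g),$$
where $b\in[0,1]^d$. Gradient flows which avoid a hypersurface are also used in real algebraic geometry, cf. Hong (2010). Our paths will end in
$$\Gamma_\delta=\big\{x\in\Omega_g:\ \|\Pi_v[g](x)\nabla\Lambda(x)\|\le\delta\text{ for some }v\big\}.$$
From now on $\delta\in\{2^{-j}:j\in\mathbb N\}$. The *$\delta$-cubes* are the $\delta^{-d}$ closed dyadic cubes of side length $\delta$ in $\Omega$.

We need two known facts.

- By Brudnyi and Ganzburg (1973), a polynomial $\Phi$ of degree at most $s$, a cube $I\subseteq\mathbb R^\kappa$ and a measurable set $A\subseteq I$ of positive measure satisfy
$$\sup_I|\Phi|\le\big(4\kappa\,\lambda(I)/\lambda(A)\big)^s\sup_A|\Phi|.\tag{11}$$
- By Wongkew (1993), the points of a fixed ball within distance $\varepsilon\le1$ of a fixed real algebraic set of codimension at least $j$ have volume at most $C\varepsilon^j$. The same holds for semialgebraic sets, since their Zariski closures have the same dimension.

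**Lemma 3.** *Let $g^0$ have $k+1$ times continuously differentiable components. For almost all $(\xi,b)\in\mathcal P_k\times[0,1]^d$ the following holds for $g=g^0+\xi$ and all sufficiently small $\delta$:*

*(i) $\lambda\{x\in\Omega:|q(x)|\le\delta^{c_0}\}\le\delta^d/2$;*

*(ii) $\Gamma_\delta$ meets at most $\delta^{-d^*}\log^2(1/\delta)$ of the $\delta$-cubes.*

**Proof.** Use the numbers $\partial^\beta\xi_v(0)$ as coordinates on $\mathcal P_k$. It suffices to consider $\xi$ in a fixed ball $\Xi$. Let
$$\Theta(x,\xi)=\Big(x,\ \big((\partial^\beta g_v)(h_v(x))\big)_{v,\,|\beta|\le k}\Big).$$
For fixed $x$ and $\xi_1,\dots,\xi_{v-1}$, the point $h_v(x)$ is fixed. The $v$-th block of $\Theta$ is then an affine function of $\xi_v$, with a triangular matrix whose diagonal entries are $1$. By Fubini's theorem, $\Theta$ is an injection which preserves Lebesgue measure. On $\Omega\times\Xi$ it is bounded, and it is Lipschitz in $x$ uniformly in $\xi$.

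Since $q(x)=Q(\Theta(x,\xi))$, (11) shows that the pairs $(x,\xi)$ with $|q(x)|\le\delta^{c_0}$ have measure at most $C\delta^{d+1}$. By Markov's inequality, (i) fails for a set of $\xi$ of measure at most $C\delta$.

For (ii), write $DQ=(D_1Q,\dots,D_dQ)^T$ and consider the semialgebraic set
$$\Sigma=\bigcup_v\Big\{(z,b'):\ b'\in\mathbb R^d,\ Q(z)\neq0,\ \ \Pi_v(z)\Big(\frac{DQ(z)}{Q(z)}+b'\Big)=0\Big\}.$$
For fixed $z$ and $v$ the admissible $b'$ form an affine space of dimension at most $d^*$. So $\Sigma$ has codimension at least $d-d^*$.

If $x\in\Gamma_\delta$, with index $v$, then $b'=b-\Pi_v[g](x)\nabla\Lambda(x)$ satisfies $(\Theta(x,\xi),b')\in\Sigma$ and $\|b-b'\|\le\delta$. Consequently, every $\delta$-cube which meets $\Gamma_\delta$ is contained in
$$A_\delta(\xi,b)=\{x'\in\Omega:\ (\Theta(x',\xi),b)\text{ has distance at most }C\delta\text{ from }\Sigma\}.$$
The number of such cubes is at most $\delta^{-d}\lambda(A_\delta(\xi,b))$. By Wongkew's bound, the integral of this quantity over $\Xi\times[0,1]^d$ is at most $C\delta^{-d^*}$. Hence (ii) fails only within a set of measure at most $C/\log^2(1/\delta)$.

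Both bounds are summable over $\delta=2^{-j}$, and the Borel–Cantelli lemma gives the assertion. □

We call $g$ *regular* if, for some $b$, (i) and (ii) hold for all sufficiently small $\delta$.

**Lemma 4.** *Let $g$ be regular and let $s>k$ be an integer. For all sufficiently small $\delta$ there is a linear map $T:C^s(\Omega)\to\mathbb R^N$ with $N\le C\delta^{-d^*}\log^2(1/\delta)$ such that $T\varphi=0$ implies*
$$\|\varphi\|_\infty\le C\delta^{-c_1}\big(\Delta(\varphi)+\delta^{s-k}\|\varphi\|_{C^s}\big).$$
*Here $C$ does not depend on $\delta$ or $\varphi$.*

**Proof.** Let $T\varphi$ list the derivatives of $\varphi$ of order less than $s$ at the centers of the $\delta$-cubes which meet $\Gamma_\delta$. The bound on $N$ follows from (ii). Assume $T\varphi=0$ and put
$$\eta=\Delta(\varphi)+\delta^{s-k}\|\varphi\|_{C^s}.$$
Taylor's theorem gives $\|\varphi\|_{C^k(\Gamma_\delta)}\le C\eta$.

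The set
$$\Omega_\delta=\{x\in\Omega:|q(x)|e^{b^Tx}\ge\delta^{c_0}\}$$
is a compact subset of $\Omega_g$. On it, all coefficients are bounded by $C\delta^{-c_0}$, and $c_0\log\delta\le\Lambda\le C$. Let $\eta_i$ be the supremum of $|E_i[g]\varphi|$ on $\Omega_\delta$.

*Step 1: Paths to $\Gamma_\delta$.* Fix $i$ and write $\Pi=\Pi_{v(i)}[g]$. Starting at any point of $\Omega_\delta$, follow the solution of
$$\dot x=\frac{\Pi\nabla\Lambda}{\|\Pi\nabla\Lambda\|}(x)$$
as long as $\|\Pi\nabla\Lambda\|>\delta$. The right-hand side is continuously differentiable wherever it is defined. Along the path, $\Lambda$ increases at the rate $\|\Pi\nabla\Lambda\|>\delta$. So the path stays in the compact set $\Omega_\delta$, and it reaches $\Gamma_\delta$ after a length of at most $C\log(1/\delta)/\delta\le C\delta^{-2}$.

*Step 2: Integration.* At the end of the path, $|E_i[g]\varphi|\le C\delta^{-c_0}\eta$. Since $\dot x=\Pi\dot x$ and $\Pi$ is symmetric, the derivative of $E_i[g]\varphi$ along the path is
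$$\dot x^T\Pi\,\nabla(E_i[g]\varphi)=\sum_j\dot x^{(j)}\,(Y_{v(i),j}E_i)[g]\varphi .$$
By (7) its absolute value is at most $C\delta^{-c_0}(\eta+\eta_1+\dots+\eta_{i-1})$. Therefore
$$\eta_i\le C\delta^{-c_0-2}(\eta+\eta_1+\dots+\eta_{i-1}),$$
and by induction $\eta_i\le C\delta^{-i(c_0+2)}\eta$. Now (8) gives $|\varphi|\le C\delta^{-c_1}\eta$ on $\Omega_\delta$.

*Step 3: Extension to $\Omega$.* By (i), $\Omega_\delta$ contains at least half of the volume of each $\delta$-cube. On such a cube $\varphi$ differs from its Taylor polynomial of degree $s-1$ by at most $C\delta^s\|\varphi\|_{C^s}\le C\eta$. Applying (11) to this polynomial extends the bound of Step 2 to the whole cube, with a larger constant. □

**Proof of Theorem 1.** Let $p>p_0(\mathcal A)$. By Lemma 3 it suffices to treat $m=m_g$ with $g$ regular and $p$-smooth. Let $S$ be the set whose width we have to bound. Cutting off the components of $g$ outside a large cube shows that $m\in S$ for large $n$.

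Fix $0<u<\min\{3a/2,p/d^*\}$ and put $\rho=n^{-u/p}$, so that $n^{-a}\le\rho^{2p/3}$. We write $\lesssim$ for inequalities which hold for large $n$, uniformly over $S$, up to a factor $CR_n^C$. It suffices to prove $w_{N_n}(S)\lesssim\rho^p$.

*Step 1: Smoothing within the architecture.* For each $f\in S$ fix components of norm at most $R_n$. Convolve each component with $d_v\ge1$ with a kernel of bandwidth $\rho$. The kernel is smooth and compactly supported, has integral one, and its moments of orders $1,\dots,\lceil p\rceil$ vanish. Let $f_\rho$ be the model with architecture $\mathcal A$ built from the smoothed components. The usual bounds for convolutions and the chain rule give, for each fixed $s$,

$$\|f_\rho-f\|_\infty\lesssim\rho^p,\qquad\|f_\rho\|_{(p)}\lesssim1,\qquad\|f_\rho\|_{C^s}\lesssim\rho^{-s}.\tag{12}$$

The interpolation inequality $\|\varphi\|_{C^k}\le C\|\varphi\|_\infty^{1-k/p}\|\varphi\|_{(p)}^{k/p}$ yields $\|f_\rho-m\|_{C^k}\lesssim\rho^{2(p-k)/3}$. We apply (10) to $f_\rho$ and to $m_\rho$. It follows that every element $\varphi$ of $S'=\{f_\rho-m_\rho:f\in S\}$ satisfies

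$$\Delta(\varphi)\lesssim\rho^{4(p-k)/3}.\tag{13}$$

*Step 2: Choice of $\delta$ and $s$.* Choose $\tau\in(0,1)$ with $(1+\tau)ud^*/p<1$, and a dyadic $\delta$ with $\rho^{1+\tau}/2<\delta\le\rho^{1+\tau}$. Fix an integer $s>k$ with $\tau s-2k\ge4(p-k)/3$. By (12),

$$\delta^{s-k}\|\varphi\|_{C^s}\lesssim\rho^{4(p-k)/3}\qquad(\varphi\in S').\tag{14}$$

Let $T$ and $N$ be as in Lemma 4. For large $n$ we have $\delta\ge\rho^2$, $2N+1\le\delta^{-d^*-1}$ and $N+1\le N_n$.

*Step 3: The linear space.* We use the determinant argument of Auerbach's lemma. The bounded set $T(S')$ spans a space of some dimension $N'\le N$. Choose $\varphi_1,\dots,\varphi_{N'}\in S'$ such that the absolute determinant of $T\varphi_1,\dots,T\varphi_{N'}$ in this space is at least half of its supremum over all such choices. By Cramer's rule, each $\varphi\in S'$ satisfies $T\varphi=\sum_i\theta_iT\varphi_i$ with $|\theta_i|\le2$.

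Apply Lemma 4 to $\varphi-\sum_i\theta_i\varphi_i$. By (13), (14) and (9),
$$\Big\|\varphi-\sum_i\theta_i\varphi_i\Big\|_\infty\lesssim\delta^{-c_1}(2N+1)\rho^{4(p-k)/3}\le\rho^{\frac43(p-k)-2(c_1+d^*+1)}\le\rho^p .$$
Together with (12), this shows that the span $V$ of $m_\rho,\varphi_1,\dots,\varphi_{N'}$ satisfies $\operatorname{dist}(S,V)\lesssim\rho^p$. Its dimension is at most $N_n$. □

### 4.2 Proof of Theorem 2

A $p$-smooth tuple is $p'$-smooth for every $p'<p$, and the number $k$ in Theorem 1 does not depend on $p$. Approximating $p$ from below by a sequence of rational numbers, we may therefore assume $(\mathcal A,p)=(\mathcal A_i,p_i)$ for some $i$.

Let $m$ satisfy the conclusion of Theorem 1. For large $n$ we have $i\le R_n$ and $m\in S_{i,j}$ for all $j$. Put $\varepsilon_j=w_{N_n}(S_{i,j})+2^{-n}$. We show by induction that

$$\varepsilon_j\le n^{-u_j+o(1)},\qquad u_j=\min\Big\{2^{(j-1)/2}\,\frac pd,\ \frac p{d^*}\Big\}.\tag{15}$$

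All $f\in S_{i,1}$ satisfy $\|f\|_{(p)}\le CR_n^C$. So (15) holds for $j=1$ by Jackson's theorem on polynomial approximation.

Assume (15) for some $j<J$ and let $f\in S_{i,j+1}$. Both $f$ and $m$ belong to $S_{i,j}$, so there is a $\varphi\in V_j$ with $\|f-m-\varphi\|_\infty\le2\varepsilon_j$. Since $f=m$ on $Z(V_j)$, we have $|\varphi|\le2\varepsilon_j$ on this set. By (3),
$$\|f-m\|_\infty\le168\sqrt n\,\varepsilon_j .$$
Thus Theorem 1 applies to $S_{i,j+1}$ with any $0<a<u_j-1/2$. Since $u_j\ge p/d\ge9$,
$$\tfrac32\big(u_j-\tfrac12\big)\ge\tfrac{17}{12}u_j\ge\sqrt2\,u_j .$$
This proves (15) for $j+1$.

By the choice of $J$ we have $u_J=p/d^*$. Choose $\varphi\in V_J$ with $\|m-\varphi\|_\infty\le\varepsilon_J$. By (4), $|m_n-\varphi|\le2\varepsilon_J$ on $Z(V_J)$. Hence (3) gives
$$\|m_n-m\|_{L_2(\mathbf P_X)}\le167\,\varepsilon_J,\qquad\|m_n-m\|_\infty\le167\sqrt n\,\varepsilon_J ,$$
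which is (5). □

### 4.3 Proof of Theorem 3

We use the following standard properties of a Matérn field on $\mathbb R^{d_v}$ with $\nu>2$ (cf. van der Vaart and van Zanten (2011) and Bogachev (1998)).

- Its paths are almost surely $p$-smooth for all $p<\nu$.
- Its Cameron–Martin space is the $L_2$ Sobolev space of order $\nu+d_v/2$, which contains all smooth compactly supported functions. In particular, on any cube every $C^2$ neighborhood of a polynomial has positive probability.
- Its value and its gradient at a point are independent, and the covariance matrix of the gradient is a positive multiple of the identity.

**Lemma 5.** *Let $p<\nu$. A Borel property of $m\in C(\Omega)$ which holds for almost every $p$-smooth model holds almost surely for the deep Matérn process with the same architecture.*

**Proof.** For $R\in\mathbb N$ let $A_R$ be the set of $g$ such that $m_g$ lacks the property and $h_v(\Omega)\subseteq[-R,R]^{d_v}$ for all $v$. Membership in $A_R$ depends only on the restrictions of the components to these cubes. By Fubini's theorem there is a $\xi\in\mathcal P_k$ with $\mathbf P\{g+\xi\in A_R\}=0$. This remains true if $\xi$ is smoothly cut off outside the cubes. The Cameron–Martin theorem then gives $\mathbf P\{g\in A_R\}=0$. Take the union over $R$. □

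For $\mathcal A=\mathcal A_{K,l}$ write $m=G\circ h+\bar m$. Here $G:\mathbb R^{d^*}\to\mathbb R$ is the outer function of the first summand, and it is independent of $(h,\bar m)$. For $l=0$ we have $\bar m=0$. For a procedure with design points $x_i$ let
$$B_r=\{x\in\Omega:\|h(x)-h(x_i)\|\ge r\text{ for all }i\}.$$

**Lemma 6.** *There is a constant $c_2$ such that for every procedure, $0<r\le1$ and $t>0$,*
$$\mathbf P\Big\{\|\tilde m_n-m\|_{L_2(\lambda)}\ge t\,r^\nu\sqrt{\lambda(B_r)/2}\Big\}\ge1-c_2t .$$

**Proof.** Condition on the random numbers of the procedure, on all components other than $G$, and on the data. This fixes $B_r$ and $\tilde m_n$. The data reveal $G$ at the points $h(x_i)$, each of which is determined by the earlier values. Conditioning one step at a time shows that $G$ is still Gaussian, with the same conditional covariance as for fixed points.

The conditional variance of $G(z)$ is the supremum of $\psi(z)^2$ over all $\psi$ in the Cameron–Martin unit ball which vanish at the $h(x_i)$. A smooth bump of height one and radius $r$ has Cameron–Martin norm at most $Cr^{-\nu}$. So for $x\in B_r$ the conditional variance of $m(x)$ is at least $cr^{2\nu}$. Hence $|\tilde m_n(x)-m(x)|<tr^\nu$ has conditional probability at most $Ct$.

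By Fubini's theorem and Markov's inequality, the probability that this inequality holds on more than half of $B_r$ is at most $2Ct$. □

**Proof of Theorem 3. a)** Apply Theorem 2 and Lemma 5 along a sequence $p\uparrow\nu$.

**b)** Let $x_0$ be the center of $\Omega$. The determinant of $(\partial_ih^{(j)}(x_0))_{i,j\le d^*}$ is a polynomial in the values and gradients of the components at the points $h_v(x_0)$. It is not the zero polynomial, because $h(x)=(x^{(1)},\dots,x^{(d^*)})$ is possible. Conditioning successively shows that these values and gradients have a joint density. So almost surely $h$ has rank $d^*$ at $x_0$.

Consequently there are a random ball $B\subseteq\Omega$ and a finite random variable $C_*$, depending on $h$ only, such that
$$\lambda\{x\in B:\|h(x)-z\|<r\}\le C_*r^{d^*}\quad\text{for all }z\text{ and }r.$$
For $r=tn^{-1/d^*}$ we get $\lambda(B_r)\ge\lambda(B)-C_*t^{d^*}$. Choose $t\le 1$ so small that $c_2t\le\varepsilon/2$ and that $\lambda(B)-C_*t^{d^*}\ge t$ with probability at least $1-\varepsilon/2$. This choice depends neither on $n$ nor on the procedure. Lemma 6 gives the assertion.

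**c)** By conditioning we may assume that the $x_i$ are deterministic. The first coordinate $F$ of $h$ has level $l-1\ge1$, so it has the form (1). Let $A_0$ be the event that the smallest eigenvalue of $\sum_{k=1}^d\nabla F_{1,k}\nabla F_{1,k}^T$ is at least $1/2$ throughout $\Omega$. With $F^*(x)=-\|x-x_0\|^2$ let
$$A=A_0\cap\{\|F-F^*\|_{C^2}\le1/100\}.$$
Since $K\ge d$, there are polynomial components with $F_{1,k}(x)=x^{(k)}$ for $k\le d$ and $F=F^*$. Hence $\mathbf P(A)>0$.

Let $r\le1/100$. On $A$, every $z\in\Omega$ with $F(z)\ge\max_\Omega F-r$ satisfies $\|z-x_0\|^2\le3/100$. A step of length $\sqrt r$ from $z$ in the direction of the gradient therefore stays in $\Omega$, and Taylor's theorem gives $\|\nabla F(z)\|\le C\sqrt r$.

Given all $F_{j,k}$, the vector $\nabla F(x_i)$ is Gaussian, and its covariance matrix is a fixed positive multiple of $\sum_{j,k}\nabla F_{j,k}(x_i)\nabla F_{j,k}(x_i)^T$. On $A_0$ its conditional density is bounded by a constant. It follows that
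$$\mathbf P\big(A\cap\{F(x_i)\ge\max_\Omega F-r\text{ for some }i\}\big)\le Cnr^{d/2}.$$
For $r=c_3n^{-2/d}$ with a small constant $c_3$, this is at most $\mathbf P(A)/2$.

On the rest of $A$ we have $F(x_i)<\max_\Omega F-r$ for all $i$, whereas $F\ge\max_\Omega F-r/2$ on a ball of radius $c\sqrt r$ around a maximizer. So $\lambda(B_{r/2})\ge cr^{d/2}$ with probability at least $\mathbf P(A)/2$. Lemma 6 with $t=\mathbf P(A)/(4c_2)$ shows that, with probability at least $\mathbf P(A)/4$,
$$\|\tilde m_n-m\|_{L_2(\lambda)}\ge c\,r^{\nu+d/4}.$$
The right-hand side is a constant multiple of $n^{-1/2-2\nu/d}$. □
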